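\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{A Short Proof of Whittle Indexability for User Association in Dense Millimeter Wave Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the model of user association in a dense millimeter wave network due to Nalavade, Kasbekar, and Borkar. Users bring files of bounded random size, each base station has an infinite buffer and a binomial service capacity per slot, and the holding cost is linear. Under their assumption that the mean capacity of every base station exceeds the mean number of arriving packets, we give a short, self-contained proof of their theorem that the average cost problem is Whittle indexable. Two identities for the dynamic programming operator show, in a single induction, that the excess cost of admission over rejection is non-decreasing in the queue length and non-increasing in the tax on rejection. The proof uses neither convexity nor stationary distributions. We also show that each state has exactly one tax at which both actions are optimal, and that convexity of the value function, on which the original proof relies, can fail.
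\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a dense millimeter wave (mmWave) network, a new user is typically within range of several mmWave base stations (mBSs), and the choice among them affects the delays of later users. The Whittle index \cite{whittle} offers a simple way to make this choice: each mBS computes a number from its own backlog, and the user joins the mBS whose number is smallest. These numbers are defined only if the problem has a monotonicity property called \emph{indexability}.

Nalavade, Kasbekar, and Borkar \cite{nkb} studied a model in which a user brings a random number of packets and several packets can leave in one slot. Their main result \cite[Theorem 2]{nkb} is that this problem is Whittle indexable when every mBS is fast enough to carry all the traffic on average. Their argument passes through monotonicity of the value function, its convexity in a continuous relaxation, a computation with binomial coefficients that yields a threshold policy, a comparison of the stationary distributions under different thresholds, and submodularity of the average cost.

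In this paper, we prove that theorem, under the same assumptions, by one induction. We regard the value function as a function of both the queue length and the tax on rejection, and carry the required monotonicity in the tax through value iteration. The inductive step (Lemma \ref{lem:main}) is read off from two identities, \eqref{eq:id1} and \eqref{eq:id2}, in which every term is monotone in the right direction. Threshold behavior and indexability then follow together (Theorem \ref{thm:main}). The only other ingredient is the usual passage from discounted to average cost, which we prove in full.

Two further results are not needed for the theorem. Proposition \ref{prop:index} shows that in each state the two actions tie at exactly one tax. Remark \ref{rem:convex} shows that the value function need not have non-decreasing differences, contrary to \cite[Lemma 3]{nkb}. Thus, avoiding convexity also closes a gap in the original argument.

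Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} recalls the model. Section \ref{sec:dpe} treats the dynamic programming equation. The induction is in Section \ref{sec:structure}, and indexability is deduced in Section \ref{sec:index}. Section \ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
A survey of restless bandits is given in \cite{ninoreview}, and general sufficient conditions for indexability under discounting appear in \cite{akbarzadeh}. In \cite{nino}, partial conservation laws are applied to admission control of a birth--death queue. In contrast, the queue studied here jumps by several packets in both directions.

Propagating inequalities through value iteration is a classical technique \cite{koole}. Johansen and Stidham \cite{johansen} established monotone acceptance policies for systems with compound input and output. The part of our induction that concerns the queue length belongs to this tradition, and we do not claim the threshold property as new. All-or-nothing acceptance of batches into a finite buffer is studied in \cite{cil07}. The idea of propagating monotonicity in a system parameter is developed in \cite{cil09}, and an induction on differences of the value function is used in \cite{yu} to prove indexability for deadline scheduling. Our contribution is an inductive hypothesis, and a pair of identities, that handle the state and the tax together in the model of \cite{nkb}. The passage to average cost follows the vanishing discount method \cite{sennott}.

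The closest work is \cite{nkb}, whose model, definitions, and theorem we adopt. Its method comes from \cite{bp}, on processor sharing, and \cite{sbk}, on user association with single arrivals; in particular, the proofs of \cite[Lemmas 1 and 5]{nkb} are omitted with a reference to \cite{bp}. A variant with single arrivals and jamming is treated in \cite{chine}. We use no result from these four papers.

\section{System Model and Problem Formulation}\label{sec:model}
There are $K$ mBSs, and time is slotted. At the end of slot $n$, a file of $A_{n+1}\in\{0,\ldots,M\}$ packets arrives, where size $0$ means that no user arrives. The size equals $j$ with probability $p_j\ge0$ and has mean $\bar a$. A slot has $L$ mini-slots, in each of which mBS $i$ can serve a packet with probability $r_i\in(0,1)$. Each packet at mBS $i$ costs $C_i>0$ per slot. Every user must be assigned to one mBS, and the goal is to minimize the long-run average cost.

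Whittle's relaxation replaces the assignment constraint by a tax $\lambda\in\mathbb R$, paid by an mBS in each slot in which it does not admit. This leaves one Markov decision process per mBS, so we drop the index $i$. The queue length $X_n\in S=\{0,1,\ldots\}$ obeys
\begin{equation}\label{eq:dyn}
X_{n+1}=(X_n-D_n)^++\mu_nA_{n+1},
\end{equation}
where $D_n\sim\mathrm{Bin}(L,r)$ and all the $D_n$ and $A_n$ are independent. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. The action $\mu_n$ is $1$ (admit) or $0$ (reject), and is chosen before $D_n$ and $A_{n+1}$ are revealed. The cost is
\begin{equation}\label{eq:cost}
\limsup_{N\uparrow\infty}\frac1N\sum_{n=0}^{N-1}E\bigl[CX_n+\lambda(1-\mu_n)\bigr].
\end{equation}
As in \cite{nkb}, we assume throughout that, at every mBS,
\begin{equation}\label{eq:stable}
Lr>\bar a .
\end{equation}

A state is \emph{passive} if rejection is optimal there, that is, if it attains the minimum in the dynamic programming equation below. The problem is \emph{Whittle indexable} if, at every mBS, the set $\Pi(\lambda)$ of passive states decreases from $S$ to $\emptyset$ as $\lambda$ increases from $-\infty$ to $\infty$.

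\section{Dynamic Programming Equation}\label{sec:dpe}
Let $A$ and $D$ be independent copies of $A_1$ and $D_0$. For a function $V$ on $S$, put $\Delta V(x)=V(x+1)-V(x)$ and
\[
\cA V(x)=E[V(x+A)],\quad \cD V(x)=E[V((x-D)^+)].
\]
The costs of rejection and admission, with terminal cost $V$, are
\[
Q_0(x)=Cx+\lambda+\cD V(x),\quad Q_1(x)=Cx+\cD\cA V(x),
\]
and the dynamic programming operator is $TV=\min(Q_0,Q_1)$. With $V$ we also associate
\begin{equation}\label{eq:bg}
b=\cA V-V-\lambda,\qquad g=Q_1-Q_0=\cD b .
\end{equation}
Thus $g$ is the excess cost of admission, and
\begin{equation}\label{eq:two}
TV=Q_0-g^-=Q_1-g^+ .
\end{equation}
The dynamic programming equation for \eqref{eq:cost} is
\begin{equation}\label{eq:dpe}
V+\rho=TV,\qquad V(0)=0 .
\end{equation}
As in \cite{nkb}, the \emph{value function} is the solution obtained as the limit of $\bar V^\beta=V^\beta-V^\beta(0)$ as $\beta\uparrow1$, where $V^\beta$ is the optimal $\beta$-discounted cost. Lemma \ref{lem:limit} will show that this limit exists. In terms of its $g$, we have $\Pi(\lambda)=\{x:g(x)\ge0\}$.

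For any solution of \eqref{eq:dpe}, setting $x=0$ gives
\begin{equation}\label{eq:rho}
\rho=\min(\lambda,E[V(A)])=\lambda-g^-(0),
\end{equation}
and hence
\begin{equation}\label{eq:rec}
V(x)=Cx+\cD V(x)+g^-(0)-g^-(x).
\end{equation}
Since $P(D=0)<1$, this is a recursion that determines $V(1),V(2),\ldots$ from $g^-$ alone.

\begin{lemma}\label{lem:unique}
For each $\lambda$, equation \eqref{eq:dpe} has at most one solution for which $V(x)=O(x^2)$ and $g$ is non-decreasing.
\end{lemma}
\begin{IEEEproof}
Let $(V,\rho)$ and $(V',\rho')$ be two such solutions, and put $U=V-V'$. Label them so that $m=E[U(A)]\ge0$; then $\rho\ge\rho'$ by \eqref{eq:rho}. If $E[V'(A)]\ge\lambda$, both solutions have $g(0)\ge0$ and hence $g^-\equiv0$, so they coincide by \eqref{eq:rec}.

Suppose now that $E[V'(A)]<\lambda$. Run the queue from $x$ using actions that attain the minimum in $TV'$. By \eqref{eq:dpe}, $U(X_n)-n(\rho-\rho')$ is a submartingale. Let $\tau$ be the first $n\ge1$ with $D_{n-1}\ge X_{n-1}$. Then $X_\tau$ is either $0$ or a fresh copy of $A$, and $X_n\le x+nM$. Stopping at $\min(\tau,n)$, with $n\ge1$, gives
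\[
U(x)+\rho-\rho'\le m+O(n^2)\,P(\tau>n).
\]
On $\{\tau>n\}$ we have $x+\sum_{k<n}(A_{k+1}-D_k)\ge0$. By \eqref{eq:stable} and the Chernoff bound, this has exponentially small probability. So $U(x)+\rho-\rho'\le m$ for all $x$. Averaging $x$ over the law of $A$ yields $\rho=\rho'$. Since $E[V'(A)]<\lambda$, \eqref{eq:rho} then forces $m=0$. Thus $U\le0$, and exchanging the two solutions gives $U=0$.
\end{IEEEproof}

\section{Structural Properties of Value Function}\label{sec:structure}
From now on, functions depend on both $x$ and $\lambda$, and the operators act on $x$. We say that a function is \emph{of type} $(\uparrow,\downarrow)$ if it is non-decreasing in $x$ and non-increasing in $\lambda$. Both $\cA$ and $\cD$ preserve this type. Put $\kappa=C/(Lr-\bar a)$, and let $\cV$ be the set of functions $V$ on $S\times\mathbb R$ such that:
\begin{itemize}
\item[(a)] $0\le\Delta V(x)\le\kappa(x+L)$, and $\Delta V(x)$ is non-decreasing in $\lambda$, for every $x$;
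\item[(b)] $b=\cA V-V-\lambda$ is of type $(\uparrow,\downarrow)$.
\end{itemize}
The following lemma is the heart of the proof.

\begin{lemma}\label{lem:main}
If $V\in\cV$, then $TV\in\cV$.
\end{lemma}
\begin{IEEEproof}
By (b), $g=\cD b$ is of type $(\uparrow,\downarrow)$. Hence so are $g^+$ and $-g^-$.

\emph{Property (a).} For $\mu\in\{0,1\}$,
\begin{equation}\label{eq:dq}
\Delta Q_\mu(x)=C+E\bigl[\Delta V(x-D+\mu A);\,D\le x\bigr].
\end{equation}
This is non-negative and non-decreasing in $\lambda$. Since $D\le L$, it is at most $C+\kappa E[x-D+A+L]=\kappa(x+L)$. Next, $\Delta g\ge0$ implies $\Delta(-g^-)=\min(\Delta g,g^-)$. So $TV=Q_0-g^-$ gives
\begin{equation}\label{eq:id1}
\boxed{\;\Delta TV=\min\bigl(\Delta Q_1,\ \Delta Q_0+g^-\bigr).\;}
\end{equation}
Both entries are non-negative and non-decreasing in $\lambda$, and the first is at most $\kappa(x+L)$. This proves (a) for $TV$.

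\emph{Property (b).} By \eqref{eq:two}, $\cA TV-TV=\cA(Q_0-g^-)-(Q_1-g^+)$. Substituting for $Q_0$ and $Q_1$, we get
\begin{equation}\label{eq:id2}
\boxed{\;\cA TV-TV-\lambda=C\bar a+g^+-\cA g^--R,\;}
\end{equation}
where $R=\cD\cA V-\cA\cD V$. The order of service and arrival matters only when $D>x$, so
\begin{align*}
R(x)&=E\bigl[V((x-D)^++A)-V((x+A-D)^+)\bigr]\\
&=E\Biggl[\ \sum_{(x+A-D)^+\le y<A}\Delta V(y)\Biggr].
\end{align*}
The summands are non-negative and non-decreasing in $\lambda$, and the range of summation shrinks as $x$ grows. Hence $-R$ is of type $(\uparrow,\downarrow)$. So is every other term on the right of \eqref{eq:id2}, which proves (b) for $TV$.
\end{IEEEproof}

\begin{lemma}\label{lem:limit}
The limit $V=\lim_{\beta\uparrow1}\bar V^\beta$ exists, belongs to $\cV$, and solves \eqref{eq:dpe}. The corresponding $\rho$ is the optimal value of \eqref{eq:cost}, and every policy that chooses minimizing actions in \eqref{eq:dpe} attains it.
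\end{lemma}
\begin{IEEEproof}
The set $\cV$ is convex and contains $0$. It is closed under pointwise limits and under addition of functions of $\lambda$ alone. By Lemma \ref{lem:main}, it therefore contains the optimal $n$-slot discounted costs, given by $V_0^\beta=0$ and $V_{n+1}^\beta=T(\beta V_n^\beta)$. Since $X_n\le X_0+nM$, the discounted cost after slot $n$ tends to zero uniformly over policies, so $V_n^\beta\to V^\beta$. Hence $\bar V^\beta\in\cV$ and
\begin{equation}\label{eq:disc}
\bar V^\beta+(1-\beta)V^\beta(0)=T(\beta\bar V^\beta).
\end{equation}

Fix $\lambda$. By (a), $0\le\bar V^\beta(x)\le\kappa x(x+L)$, so every sequence $\beta\uparrow1$ has a subsequence along which $\bar V^\beta$ converges pointwise. By \eqref{eq:disc}, in which all expectations are finite sums, $(1-\beta)V^\beta(0)$ converges too, and the limits solve \eqref{eq:dpe}. Lemma \ref{lem:unique} shows that they do not depend on the subsequence. Thus $\bar V^\beta\to V\in\cV$, and $(1-\beta)V^\beta(x)\to\rho$ for every $x$.

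For any sequence $(c_n)$ that is bounded below, the Abelian inequality \cite[Appendix A]{sennott} states that
\[
\limsup_{\beta\uparrow1}\,(1-\beta)\sum_{n\ge0}\beta^nc_n\le\limsup_{N\uparrow\infty}\frac1N\sum_{n<N}c_n .
\]
So every policy has average cost at least $\rho$. Under minimizing actions, the expected cost of the first $N$ slots is $N\rho+V(x)-E[V(X_N)]\le N\rho+V(x)$, so $\rho$ is attained.
\end{IEEEproof}

\section{Threshold Behavior and Whittle Indexability}\label{sec:index}
In this section, $b$, $g$, and $R$ are those of the value function $V$.

\begin{theorem}\label{thm:main}
Under \eqref{eq:stable}, the problem of Section \ref{sec:model} is Whittle indexable. Specifically, $\Pi(\lambda)$ is non-increasing in $\lambda$, equals $S$ for $\lambda\le0$, and excludes $x$ for $\lambda>\kappa\bar a(x+M+L)$. Moreover, $x\in\Pi(\lambda)$ implies $x+1\in\Pi(\lambda)$, so a threshold policy is optimal.
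\end{theorem}
\begin{IEEEproof}
By Lemma \ref{lem:limit}, $g=\cD b$ is of type $(\uparrow,\downarrow)$. This gives both monotonicity properties of $\Pi(\lambda)=\{x:g(x)\ge0\}$. Also,
\begin{equation}\label{eq:gsum}
g(x)+\lambda=E\Biggl[\ \sum_{0\le j<A}\Delta V((x-D)^++j)\Biggr],
\end{equation}
which by (a) lies between $0$ and $\kappa\bar a(x+M+L)$. The other two claims follow.
\end{IEEEproof}

This completes the proof of \cite[Theorem 2]{nkb}. The next result shows that the treatment of ties is immaterial and that the Whittle index, defined in \cite{nkb} as the tax at which the two actions tie, is unambiguous.

\begin{proposition}\label{prop:index}
Under \eqref{eq:stable}, for each $x$ there is exactly one tax $W(x)$ at which $g(x)=0$. Rejection is the only minimizing action for $\lambda<W(x)$, and admission is the only one for $\lambda>W(x)$. The function $W$ is non-decreasing.
\end{proposition}
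\begin{IEEEproof}
As a function of $\lambda$, $g(x)$ is non-increasing, while $g(x)+\lambda$ is bounded and non-decreasing by \eqref{eq:gsum}. So $g(x)$ is continuous and has a zero. Since $g$ is of type $(\uparrow,\downarrow)$, only uniqueness remains to be shown.

Suppose that $g(x)=0$ at two taxes, and call a quantity \emph{flat} if it has the same value at both. If a sum of non-increasing functions of $\lambda$ is flat, then so is each term. Let $1\le z\le x$, with $g(z)$ flat. Since $D$ takes each value in $\{0,\ldots,L\}$ with positive probability, $b(y)$ is flat for $(z-L)^+\le y\le z$. If $z\le L$, it follows that $g(z-1)$ is flat. If $z>L$, use \eqref{eq:stable} to choose $j<L$ with $p_j>0$, and apply \eqref{eq:id2}, whose left side is now $b$, at $y=z-1-j$. It shows that $g^-(z-1)$ is flat. So is $g(z-1)$, because $g(z-1)\le g(x)=0$.

Hence $g$ is flat on $\{0,\ldots,x\}$. Above $x$, $g^-$ vanishes at both taxes, so $g^-$ is flat everywhere. By \eqref{eq:rec}, $V$ is flat. Then \eqref{eq:gsum} shows that the two taxes are equal.
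\end{IEEEproof}

\begin{remark}
If $\bar a>0$, the passive set becomes empty only in the limit $\lambda\uparrow\infty$. Indeed, \eqref{eq:dq} and \eqref{eq:id1} give $\Delta V(x)\ge C+\inf_{y\ge x-L}\Delta V(y)$ for $x\ge L$. So for fixed $\lambda$, $\Delta V(x)\to\infty$, and $g(x)\to\infty$ by \eqref{eq:gsum}.
\end{remark}

\begin{remark}\label{rem:convex}
The value function need not be convex. Take $L=M=2$, $C=1$, and $\lambda=2$, and first consider the boundary case $r=1$, $p_0=p_2=1/2$. Let $V(x)=x$ for $x\le2$ and $V(x)=V(x-2)+x+1$ for $x\ge3$. Then $g(x)=-1$ for $x\le2$ and $g(x)=(x-3)/2$ for $x\ge3$, and \eqref{eq:dpe} holds with $\rho=1$. Here
\[
\Delta V(2)=3>2=\Delta V(3).
\]
Now let $(r,p_0,p_1,p_2)\to(1,\frac12,0,\frac12)$ with $r<1$. By (a), the value functions have a common quadratic bound, and each of their limit points solves \eqref{eq:dpe} for the boundary case, with $g$ non-decreasing. The proof of Lemma \ref{lem:unique} does not use $r<1$, so they converge to the above $V$. Hence $\Delta V(2)>\Delta V(3)$ for all parameters close enough to the boundary case, including some with $r<1$ and all $p_j>0$. Thus \cite[Lemma 3]{nkb} does not hold in general for the model with actions in $\{0,1\}$.
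\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusion}
We proved the Whittle indexability of the user association problem of \cite{nkb}, under its stability assumption, by showing that the dynamic programming operator preserves one set of inequalities in the queue length and the tax. The proof of Theorem \ref{thm:main} uses the law of $D$ only through $0\le D\le L$ and $E[D]>\bar a$. It therefore applies, with $Lr$ replaced by $E[D]$, to any independent and identically distributed integer capacities with these properties, including the mixtures of binomials used to model jamming in \cite{chine}. A natural next question is whether the argument extends to channels whose quality is correlated across slots.

\end{document}
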